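# Every Linear Gradient Estimator Escapes Saddle Points: When Noise Suffices and When Stabilization Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order guarantees for variance-reduced methods without negative curvature search have been proved one method at a time, usually with extra terms in the running time. We prove one for every gradient estimator that is linear in the gradients it reads and satisfies the mean-square error bound of first-order theory. This class contains minibatch SVRG and SAGA, SARAH, PAGE, STORM, sparsified MARINA and stale gradients. Each of them finds an $\epsilon$-second-order stationary point at its first-order cost, up to logarithmic factors.

Let $L$ be the smoothness constant, and let $\rho$ and $\rho'$ be the Hessian Lipschitz constants of the average and of the components. If $\rho'/\rho\le L/\sqrt{\rho\epsilon}$, it is enough to add tiny Gaussian noise to each step, and this threshold is sharp for the class. Above it, a randomized form of the stabilization of Ge, Li, Wang and Wang restores the first-order cost for every estimator. Some such modification is necessary even for SVRG. When $\rho'$ is polynomially large, perturbed SVRG can be held at a saddle by its own sampling noise, and at high accuracy it is no faster than gradient descent.

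## 1 Introduction

Many nonconvex problems in machine learning, such as matrix sensing, have no spurious local minima (Bhojanapalli et al., 2016). Such problems motivate the search for second-order stationary points, where the gradient is small and the Hessian is nearly positive semidefinite. Gradient descent finds these points after small random perturbations (Jin et al., 2017).

For a finite sum
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
variance reduction finds small gradients much faster than gradient descent. SVRG (Johnson and Zhang, 2013) needs $O(n+n^{2/3}/\epsilon^2)$ stochastic gradients (Reddi et al., 2016). Recursive estimators need $O(n+\sqrt n/\epsilon^2)$ (Fang et al., 2018; Li et al., 2021). Neon and Neon2 (Xu et al., 2018; Allen-Zhu and Li, 2018) upgrade such methods by adding a separate search for negative curvature.

Ge et al. (2019) asked which algorithms can do without that subroutine, and how little they have to be changed. For Perturbed SVRG they proved the bound
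$$\widetilde O\Big(\Big(\frac{n^{2/3}}{\epsilon^2}+\frac n{\epsilon^{1.5}}\Big)\Big(1+\frac{\rho'^2}{n^{2/3}\rho^2}\Big)\Big).$$
They removed the last factor by *stabilization*, which subtracts a linear function so that an approximate saddle becomes exact. They also suggested that the idea should apply to other algorithms.

Later work treated recursive estimators (Li, 2019; Chen et al., 2022; Oko et al., 2022). These analyses use concentration bounds for the particular estimator. They pay either for a fresh large batch at each saddle or for minibatches of size at least of order $1/\epsilon$.

Is there a general principle behind these results? Is stabilization needed by the algorithm, or only by the proof? We answer both questions.

- **Noise suffices up to a sharp threshold.** Every linear estimator keeps its first-order rate, with $L$ replaced by $L+\rho'\sqrt{\epsilon/\rho}$, after Gaussian noise is added to its steps (Theorem 1). No restarts, phases or tests are used. This factor cannot be improved for the class (Theorem 3(a)).
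- **Stabilization works for the whole class.** It makes the dependence on $\rho'$ polylogarithmic and adds no cost per saddle (Theorem 2).
- **Perturbations alone can fail for SVRG.** For large $\rho'$ and small $\epsilon$, the whole benefit of variance reduction is lost (Theorem 3(b)).

| Estimator | Earlier second-order bound without curvature search | This paper |
|---|---|---|
| SVRG | $n^{2/3}\epsilon^{-2}+n\epsilon^{-1.5}$ (Ge et al., 2019) | $n+n^{2/3}\epsilon^{-2}$ |
| SAGA | – | $n+n^{2/3}\epsilon^{-2}$ |
| Recursive (SARAH, PAGE) | $\sqrt n\,\epsilon^{-2}+n\epsilon^{-1.5}$ (Li, 2019); $n+\sqrt n\,\epsilon^{-2}+\epsilon^{-3}$ (Oko et al., 2022) | $n+\sqrt n\,\epsilon^{-2}$ |
| STORM | $\epsilon^{-3}$, with two phases and step shrinkage (Chen et al., 2022) | $\epsilon^{-3}$ |
| MARINA (numbers sent per worker) | – | $d+(1+d/\sqrt n)\epsilon^{-2}$ |
| Aggregated gradients with delay $\tau$ (steps) | – | $\tau\epsilon^{-2}$ |

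*Table 1: Cost of an $\epsilon$-second-order stationary point, omitting logarithms and problem constants. A dash means that we know of no earlier bound. Every entry in the last column is the standard first-order rate of that estimator.*

Zhou (2026), building on Peng et al. (2026), shows that the oracle complexity for $\epsilon\ge L^2/(n\rho)$ is $\widetilde\Theta(n+\sqrt n\,L\Delta/\epsilon^2)$, where $\Delta$ is the initial gap. The algorithm there uses Hessian-vector products and a curvature search. The third row of Table 1 reaches this order with neither. For smaller $\epsilon$, the accelerated methods discussed there are faster, and we do not improve on them.

Unified analyses of gradient estimators are known for first-order stationarity (Li and Richtárik, 2020; Shestakov et al., 2025). Qiu et al. (2026) give a general framework for asymptotic saddle avoidance. Avdiukhin and Yaroslavtsev (2021) used linearity of a compressor in the escape analysis of compressed SGD.

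## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. A *table* is a tuple $g=(g^1,\dots,g^n)$ of vectors in $\mathbb R^d$. Its mean is $\bar g$, its mean over a multiset $I$ of indices is $g^I$, and $\|g\|_n^2=\frac1n\sum_i\|g^i\|^2$. The table of component gradients at $x$ is $G(x)=(\nabla f_i(x))_i$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

### 2.2 Finite-Sum Objective and Stationary Points

We use the assumptions of Ge et al. (2019).

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** The Hessian $\nabla^2f$ is $\rho$-Lipschitz, and every $\nabla^2f_i$ is $\rho'$-Lipschitz, where $\rho'\ge\rho$.

**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

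Throughout, we set
$$\gamma=\sqrt{\rho\epsilon},\qquad \kappa=L/\gamma,\qquad \bar L=L+\rho'\sqrt{\epsilon/\rho}=\gamma(\kappa+\rho'/\rho).$$
We take $\epsilon$ small enough that $\kappa\ge1$ and $\Delta\ge\epsilon^2/\gamma$.

### 2.3 Linear Gradient Estimators

An estimator has access to a stream of tables $g_0,g_1,\dots$ and reads a few entries of each. At time $t$ it draws an independent seed $\omega_t$ and outputs an estimate $v_t$ of $\bar g_t$.

Let $\mathcal F_t$ be generated by $\omega_0,\dots,\omega_{t-1}$ together with any outside randomness that is independent of all seeds. A sequence is *predictable* if its $t$-th term is $\mathcal F_t$-measurable. We put $g_{-1}=g_0$.

**Definition 2.** An estimator is *linear* if, for fixed seeds, $v_t$ is a linear function of $g_0,\dots,g_t$. It has *gain* $(\Gamma,\alpha)$, where $\Gamma\ge1$, if
$$\mathbb E\sum_{t<T}\chi_t\|v_t-\bar g_t\|^2\le\mathbb E\sum_{t<T}\chi_t\Big(\Gamma^2\|g_t-g_{t-1}\|_n^2+\alpha^2\|g_t-\bar g_t\|_n^2\Big)\tag{1}$$
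for all $T$, all predictable square-integrable tables, and all predictable weights $1\ge\chi_0\ge\chi_1\ge\dots\ge0$.

Finite-sum estimators have $\alpha=0$. The parameter $\alpha$ accommodates online estimators. Only when $\alpha>0$ do we assume a variance bound $\|G(x)-\nabla f(x)\|_n\le\sigma$ for all $x$.

For example, SVRG with epoch length $m$ and minibatch size $b$ outputs
$$v_t=(g_t-g_{s(t)})^{I_t}+\bar g_{s(t)},\qquad s(t)=m\lfloor t/m\rfloor.$$
It is linear and has gain $(1,0)$ when $b\ge m^2$. Appendix A verifies Definition 2 for every row of Table 1.

Inequality (1) is what first-order analyses use. By Lemma 1 below, it gives an $\epsilon$-first-order stationary point in $O(\Gamma L\Delta/\epsilon^2)$ steps when $\alpha\sigma$ is a small multiple of $\epsilon$. We do not assume unbiasedness or any tail bound.

## 3 Our Algorithms: Perturbed and Stabilized Estimators

Fix a linear estimator with gain $(\Gamma,\alpha)$. Let $\ell$ be any integer with
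$$\ell\ge C\log(2d\Gamma\kappa\rho'/\rho),$$
where $C$ is a sufficiently large absolute constant. Thus $\ell$ exceeds any fixed constant, and $2^{\ell/2}$ exceeds any fixed polynomial in $\ell,d,\Gamma,\kappa,\rho'/\rho$. If $\alpha>0$, we require
$$\alpha\le\ell^{-6}\min\{\epsilon/\sigma,\ 1/\kappa\}.$$
The powers of $\ell$ are not optimized. Both algorithms take steps $x_{t+1}=x_t-\eta u_t$.

### 3.1 Perturbed Estimators

> **Algorithm 1.** At each time $t$, obtain $v_t$ by running the estimator on $G(x_t)$. Draw a fresh $\xi_t\sim N(0,\frac{r^2}dI)$ and set $u_t=v_t+\xi_t$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $\eta=1/(50\ell\Gamma\bar L)$ and $2^{-\ell/2}\epsilon\le r\le\epsilon/\ell^3$ for*
$$T=\Big\lceil\frac{\ell^5\Delta}{\eta\epsilon^2}\Big\rceil=\widetilde O\Big(\frac{\Gamma L\Delta}{\epsilon^2}+\frac{\Gamma\rho'\Delta}{\sqrt\rho\,\epsilon^{1.5}}\Big)$$
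*steps. A uniformly random point among $x_0,\dots,x_{T-1}$ is an $\epsilon$-second-order stationary point with probability at least $4/5$.*

This is the first-order rate whenever $\rho'/\rho\le\kappa$. For any fixed problem, that condition holds once $\epsilon$ is small enough. For SVRG, the bound is never worse than the Perturbed SVRG bound of Ge et al. (2019), up to logarithms.

### 3.2 Stabilized Estimators

For larger $\rho'$ we insert *super epochs* of length $T_{\max}$ at random times.

> **Algorithm 2.** At each time $t$, obtain $v_t$ by running the estimator on $G(x_t)$.
>
> 1. If no super epoch is running, start one with probability $1/(10T_{\max})$. To start it, set $\tilde x=x_t$, draw one vector $\xi\sim N(0,\frac{r^2}dI)$, and create a fresh copy of the estimator.
> 2. During the $T_{\max}$ steps of a super epoch, obtain $\hat v_t$ by running the copy on $G(x_t)-G(\tilde x)$, and set $u_t=\hat v_t+\xi$.
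> 3. At all other times, set $u_t=v_t$.

A super epoch runs the same method on the shifted components $f_i(x)-\langle\nabla f_i(\tilde x),x\rangle$. This is the stabilization of Ge et al. (2019), applied to each component. Such shifted functions also appear in Neon (Xu et al., 2018). The algorithm never tests curvature or discards a step.

The copy's first table is zero, so it needs no initial full gradient. Each entry it reads costs two component gradients. For the estimators in Table 1, the average cost of a step therefore grows by only a constant factor.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 2 with $\eta=1/(\ell^3\Gamma L)$, $r=2^{-3\ell/2}\epsilon$ and $T_{\max}=9\ell\lceil1/(\eta\gamma)\rceil$ for*
$$T=\Big\lceil\frac{\ell^{12}\Delta}{\eta\epsilon^2}\Big\rceil=\widetilde O\Big(\frac{\Gamma L\Delta}{\epsilon^2}\Big)$$
*steps. A uniformly random point among $x_0,\dots,x_{T-1}$ is an $\epsilon$-second-order stationary point with probability at least $4/5$.*

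Together with Appendix A, this gives Table 1, with costs counted in expectation. For either theorem, $O(\log(1/\delta))$ independent runs visit an $\epsilon$-second-order stationary point with probability $1-\delta$. That is the form of guarantee in Ge et al. (2019).

### 3.3 Limits of Perturbation Alone

Call a method *perturbed* if $u_t=v_t+\xi_t$, where the vectors $\xi_t$ may depend on the run but satisfy
$$\eta^2\,\mathbb E[\xi_t\xi_t^\top]\preceq\frac{\epsilon}{\rho d}I.$$
This allows isotropic displacements of length up to $\sqrt{\epsilon/\rho}$ at adaptively chosen times. It includes our Algorithm 1 and the fixed-epoch form of Perturbed SVRG (Algorithm 2 of Ge et al., 2019).

The *cyclic estimator* (Blatt et al., 2007) stores $g_0$, refreshes entry $t\bmod n$ at time $t$, and outputs the stored mean. It is linear with gain $(n,0)$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n$ be even, $\kappa\ge8$, $\rho'\ge10\rho$ and $\Delta\ge50\epsilon^2/\gamma$. Let $d$ be at least a fixed polynomial in $n,\kappa,\rho'/\rho$ and $\gamma\Delta/\epsilon^2$. For each perturbed method below, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $9/10$, no $\epsilon$-second-order stationary point is visited within the stated budget.*

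*(a) The cyclic estimator with any $\eta\le1/(nL)$. The budget is $c\,n\bar L\Delta/\epsilon^2$ steps.*

*(b) SVRG with any fixed epoch length, any minibatch size and any $\eta\le1/L$, provided $\rho'/\rho\ge\kappa^3$. The budget is $c\min\{n,\kappa\}L\Delta/\epsilon^2$ stochastic gradients.*

Part (a) matches Theorem 1 in every parameter, up to logarithms. In part (b) with $n\le\kappa$, perturbed SVRG needs order $nL\Delta/\epsilon^2$ gradients, which is the cost of gradient descent. After stabilization it needs only $\widetilde O(n+n^{2/3}L\Delta/\epsilon^2)$.

## 4 Overview of Proof Techniques

We track the *energy* $\sum_t\|u_t\|^2$. The decrease in function value bounds the total energy, and negative curvature forces the algorithm to spend energy.

### 4.1 Exploiting Large Gradients

**Lemma 1.** *If $\eta\Gamma L\le1/4$, then for both algorithms and every $T$,*
$$\mathbb E\sum_{t<T}\big(\|\nabla f(x_t)\|^2+\|u_t\|^2\big)\le\frac{8\Delta}\eta+52T(r^2+\alpha^2\sigma^2).$$

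For Algorithm 1 this is the standard first-order argument. In Algorithm 2, a super epoch follows a direction that is biased by $\nabla f(\tilde x)$. Because it starts at a random time, the expected harm is only a fraction of the expected progress. The proof is in Appendix B.

### 4.2 Exploiting Negative Curvature: Perturbed Estimators

Write $N_\lambda=\ell\lceil1/(\eta\lambda)\rceil$.

**Lemma 2.** *Consider Algorithm 1 at any time, or Algorithm 2 at the start of a super epoch. Suppose that the current point $\tilde x$ has $\lambda_{\min}(\nabla^2f(\tilde x))=-\lambda\le-\gamma$. Put $N=N_\lambda$, and let $\mathcal G>0$ satisfy*
$$\max\Big\{\eta\Gamma L\lambda,\ \alpha L,\ \eta\Gamma\rho'\mathcal G,\ \frac{2\ell\rho\mathcal G}\lambda\Big\}\le\frac\lambda{50\ell},\qquad r\ge32\ell\,2^{-\ell}\sqrt{dN}\,\mathcal G.\tag{2}$$
*Then, given the past, the next $N$ steps have energy greater than $N\mathcal G^2$ with probability at least $1/4$.*

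The proof, in Appendix C, compares two runs with the same seeds, as in Jin et al. (2017). Ge et al. (2019) observed for SVRG that the error in the difference of two such runs is small when that difference changes slowly. Three further ideas make this work for every estimator.

First, Jin et al. (2021) reflect each noise vector, whereas we reflect only the *time average* of the noise. The two runs then differ by a small constant force, and their difference grows gradually from zero. There is no jump for the estimator to absorb, so it never needs a restart. This removes the $n/\epsilon^{1.5}$ term.

Second, we apply (1) to the difference of the two gradient tables. In the increments of this table, $\rho'$ multiplies the *speed* of the iterates and not their distance from the saddle. This gives the sharp threshold.

Third, we work in an exponentially weighted $\ell_2$ norm over time. In that norm the error bound closes in expectation, so second moments are enough.

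### 4.3 Exploiting Negative Curvature: Stabilized Estimators

**Lemma 3.** *With the parameters of Theorem 2, suppose that a super epoch starts at a point with $\lambda_{\min}(\nabla^2f(\tilde x))\le-\gamma$. Given the past, its energy is at least $T_{\max}\epsilon^2/(18\ell^{11})$ with probability at least $1/5$.*

As in Ge et al. (2019), the analysis has two phases. In Phase 1, stabilization makes the initial speed as small as the noise. We can therefore apply Lemma 2 with a tiny $\mathcal G$, at which $\rho'$ is harmless. It shows that the speed grows exponentially for some time.

Phase 2 uses neither the coupling nor $\rho'$. For gradient descent on a quadratic, the speed is a log-convex function of time, so exponential growth cannot stop once it has begun. We show that this property survives small relative errors. The argument is a discrete version of the log-convexity method of Agmon and Nirenberg (1967). The proof is in Appendix D.

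### 4.4 Trapping Unstabilized Methods

The instances for Theorem 3 have one unstable direction and one direction with a gentle slope. Motion down the slope acts as a clock, and the component curvatures oscillate with this clock. The cyclic estimator reads each component exactly when its curvature is zero.

For SVRG, the oscillation makes the snapshot useless in the unstable direction. The remaining multiplicative noise contracts that direction on typical runs. Stabilization by multiplicative noise is a classical effect, which Ziyin et al. (2022) exhibited for SGD. Our construction makes it survive variance reduction. The proof is in Appendix E.

### 4.5 Proof of Main Theorems

Let the algorithm continue to time $2T$, and let
$$\mathcal E=8\Delta/\eta+104T(r^2+\alpha^2\sigma^2)$$
be the bound of Lemma 1 at that horizon. By Markov's inequality, the expected number of $t<T$ with $\|\nabla f(x_t)\|>\epsilon$ is at most $\mathcal E/\epsilon^2$. Write $\lambda_t=-\lambda_{\min}(\nabla^2f(x_t))$.

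**Proof of Theorem 1.** Here $\mathcal E=O(T\epsilon^2/\ell^5)$. Suppose that $\lambda=\lambda_t>\gamma$, and take $\mathcal G=\lambda\epsilon/(100\ell^2\gamma)$.

The first and third terms of the maximum in (2) are at most $\eta\Gamma\bar L\lambda=\lambda/(50\ell)$. The second is at most $\gamma/\ell^6$, and the fourth equals $\gamma/(50\ell)$. The condition on $r$ follows from the choice of $\ell$, because $\mathcal G\le\kappa\epsilon$ and $N_\lambda\le100\ell^2\Gamma(\kappa+\rho'/\rho)$. So Lemma 2 applies.

We have $N_\lambda\le N_\gamma\le T$ and $N_\lambda\lambda^2/\gamma^2\ge\ell/(\eta\gamma)\ge N_\gamma/2$. Hence
$$\mathbb E\sum_{j=t}^{t+N_\gamma-1}\|u_j\|^2\ge\frac{N_\gamma}8\Big(\frac\epsilon{100\ell^2}\Big)^2\Pr[\lambda_t>\gamma].$$
Sum over $t<T$. Each step is counted at most $N_\gamma$ times, so
$$\sum_{t<T}\Pr[\lambda_t>\gamma]=O(\ell^4\mathcal E/\epsilon^2)=O(T/\ell).$$
A random iterate therefore violates Definition 1 with probability $O(1/\ell)\le1/5$. ∎

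**Proof of Theorem 2.** Here $\mathcal E=O(T\epsilon^2/\ell^{12})$ and $T_{\max}\le T$. Call $t$ *free* if the coin in step 1 is tossed at time $t$. The expected number of times $t<T$ that are not free is at most $T/10$. Super epochs are disjoint, so Lemma 3 gives
$$\mathcal E\ge\sum_{t<T}\Pr[t\text{ is free},\ \lambda_t>\gamma]\cdot\frac1{10T_{\max}}\cdot\frac15\cdot\frac{T_{\max}\epsilon^2}{18\ell^{11}}.$$
The sum of these probabilities is therefore $O(T/\ell)$. A random iterate violates Definition 1 with probability at most $1/10+O(1/\ell)\le1/5$. ∎

## 5 Conclusion

For linear gradient estimators, the error bound that gives first-order convergence also gives second-order convergence at the same cost, up to logarithms. Noise is enough when $\rho'/\rho\le\kappa$. Beyond that threshold noise can fail, and stabilization always succeeds.

Two questions remain open. For SVRG itself, we place the threshold only between $\kappa$ and $\kappa^3$. Our results also do not cover nonlinear estimators, such as those based on Top-$k$ compression.

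## A Detailed Descriptions of the Estimators

The calculations below are standard. We include them to show that they allow the weights in (1). Linearity is clear from each formula.

Write $\zeta_t=v_t-\bar g_t$, $\delta_t=g_t-g_{t-1}$ and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. A minibatch $I_t$ consists of $b$ independent uniform indices. For a predictable table $h_t$, we then have $\mathbb E_t\|h_t^{I_t}-\bar h_t\|^2=\|h_t-\bar h_t\|_n^2/b\le\|h_t\|_n^2/b$.

Suppose that $Z_t\ge0$, $Z_{-1}=0$ and $\mathbb E_tZ_t\le(1-p)Z_{t-1}+Y_t$. Multiplying by $\chi_t\le\chi_{t-1}$ and summing gives
$$p\,\mathbb E\sum_{t<T}\chi_tZ_t\le\mathbb E\sum_{t<T}\chi_tY_t.\tag{3}$$

**SVRG.** By Cauchy–Schwarz, $\mathbb E_t\|\zeta_t\|^2\le\frac mb\sum_{s(t)<j\le t}\|\delta_j\|_n^2$. Since the weights are nonincreasing, (1) holds with $\Gamma^2=m^2/b$. Taking $m=\lceil n^{1/3}\rceil$ and $b=m^2$ gives $\Gamma=1$ at an average cost of $O(n^{2/3})$ per step.

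**SAGA** (Defazio et al., 2014). Start from the stored table $y_{-1}=g_0$. Output $v_t=(g_t-y_{t-1})^{I_t}+\bar y_{t-1}$, and then refresh the entries in $I_t$. For $b\le n$, each entry is refreshed with probability $q\ge b/(2n)$. With $Z_t=\|g_t-y_t\|_n^2$,
$$\mathbb E_tZ_t=(1-q)\|g_t-y_{t-1}\|_n^2\le(1-\tfrac q2)Z_{t-1}+\tfrac3q\|\delta_t\|_n^2,\qquad \mathbb E_t\|\zeta_t\|^2\le\tfrac2b\big(Z_{t-1}+\|\delta_t\|_n^2\big).$$
By (3), $\Gamma^2=O(n^2/b^3)$. Take $b=\lceil n^{2/3}\rceil$.

**PAGE and SARAH** (Li et al., 2021; Nguyen et al., 2017). PAGE outputs $\bar g_t$ at time $0$ and with probability $p$ at later times. Otherwise it outputs $v_{t-1}+\delta_t^{I_t}$. Thus
$$\mathbb E_t\|\zeta_t\|^2\le(1-p)\|\zeta_{t-1}\|^2+\|\delta_t\|_n^2/b,$$
and $\Gamma^2=1/(pb)$ by (3). SARAH instead resets every $m$ steps. Unrolling the same recursion with $p=0$ inside an epoch gives $\Gamma^2=m/b$. Take $b=m=1/p=\lceil\sqrt n\rceil$.

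**MARINA** (Gorbunov et al., 2021). In PAGE, replace $\delta_t^{I_t}$ by $\frac1n\sum_iP_{t,i}\delta_t^i$. Each $P_{t,i}$ independently keeps $k$ random coordinates and multiplies them by $d/k$. The added variance is at most $\frac d{kn}\|\delta_t\|_n^2$. With $p=k/d$ and $k=\lceil d/\sqrt n\rceil$, the gain is $(1,0)$. Each worker sends $d$ numbers initially and $O(k)$ numbers per step in expectation.

**Stale gradients.** Let $v_t$ average one value of each entry, taken at most $\tau$ steps earlier, where the delays do not depend on the input. Then $\|\zeta_t\|^2\le\tau\sum_{t-\tau<j\le t}\|\delta_j\|_n^2$, so $\Gamma=\tau$. This includes the cyclic estimator.

**STORM** (Cutkosky and Orabona, 2019). Let $p=1/b$, and let $v_0$ average $b^3$ samples. At later times, $v_t=(1-p)v_{t-1}+(pg_t+(1-p)\delta_t)^{I_t}$. With $\zeta_{-1}=0$,
$$\mathbb E_t\|\zeta_t\|^2\le(1-p)\|\zeta_{t-1}\|^2+\tfrac2b\big(\|\delta_t\|_n^2+p^2\|g_t-\bar g_t\|_n^2\big).$$
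So the gain is $(\sqrt2,\sqrt2/b)$. Taking $b=\widetilde\Theta(\sigma/\epsilon+\kappa)$ in Theorem 2 gives total cost $\widetilde O(b^3+bL\Delta/\epsilon^2)$, independently of $n$.

## B Proofs of Exploiting Large Gradients

**Proof of Lemma 1.** By (1) and induction on $t$, all iterates and steps are square-integrable. Since $\eta L\le1/2$, smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|^2-\tfrac\eta4\|u_t\|^2+\tfrac\eta2\|u_t-\nabla f(x_t)\|^2.$$
Put $V=\mathbb E\sum_{t<T}\|\nabla f(x_t)\|^2$ and $U=\mathbb E\sum_{t<T}\|u_t\|^2$. Summing over $t$ gives
$$V+\frac U2\le\frac{2\Delta}\eta+\mathbb E\sum_{t<T}\|u_t-\nabla f(x_t)\|^2.\tag{4}$$
Consecutive tables differ by at most $\eta L\|u_{t-1}\|$. So (1) bounds the expected total squared error of the main estimator by $U/16+T\alpha^2\sigma^2$.

For Algorithm 1, the last term of (4) is therefore at most $U/8+2T(\alpha^2\sigma^2+r^2)$, and the claim follows.

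For Algorithm 2, a step inside a super epoch satisfies
$$u_t-\nabla f(x_t)=\hat\zeta_t+\xi-\nabla f(\tilde x),$$
where $\hat\zeta_t$ is the error of the copy. The copy's tables have variance at most $4\sigma^2$. By (1), the expected total squared error of all copies is at most $U/16+4T\alpha^2\sigma^2$.

Given the past, a super epoch starts at $x_t$ with probability at most $1/(10T_{\max})$. Hence the expected sum of $\|\nabla f(\tilde x)\|^2$ over all steps inside super epochs is at most $V/10$. Using $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$, the last term of (4) is at most
$$U/4+13T\alpha^2\sigma^2+3Tr^2+3V/10.$$
Rearranging proves the claim. ∎

## C Proofs of Exploiting Negative Curvature: Perturbed Estimators

**Proof of Lemma 2.** Label the current time $0$ and condition on the past. In a super epoch, write $v_t$ for the output of the copy and put $\xi_t=\xi$.

Let $H=\nabla^2f(\tilde x)$, let $e_1$ be a unit vector with $He_1=-\lambda e_1$, and put $\beta=1+\eta\lambda$. Since $\eta\lambda\le\eta L\le1$,
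$$\eta N\le2\ell/\lambda,\qquad\beta^N\ge2^\ell,\qquad\|I-\eta H\|\le\beta.$$

**The coupling.** Define
$$s=\frac2N\sum_{t=0}^{N-1}\langle\xi_t,e_1\rangle,\qquad\xi_t'=\xi_t-se_1\quad(0\le t<N).$$
This reflection preserves the law of the noise sequence, whether the $\xi_t$ are independent or all equal. The variable $s$ is a centered Gaussian with variance at least $4r^2/(dN)$. So with probability at least $4/5$,
$$|s|\ge\frac r{2\sqrt{dN}}\ge16\ell\,2^{-\ell}\mathcal G.\tag{5}$$

Let $x_t',u_t',v_t'$ describe the run with noise $\xi'$ and the same seeds. From now on, also condition on all the noise, and assume (5).

Put $w_t=x_t-x_t'$ and $g_t=G(x_t)-G(x_t')$. These tables are predictable and vanish up to time $0$. By linearity, $v_t-v_t'$ is the output of the estimator on them. Inequality (1) holds under our conditioning, because $g$ may be multiplied by the indicator of any event in $\mathcal F_0$.

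Let $q_t=v_t-v_t'-Hw_t$. Then
$$y_t:=u_t-u_t'=Hw_t+se_1+q_t,\qquad w_{t+1}=w_t-\eta y_t,$$
and therefore
$$w_t=-\frac s\lambda(\beta^t-1)e_1-\eta\sum_{j=0}^{t-1}(I-\eta H)^{t-1-j}q_j.\tag{6}$$

**A weighted norm.** Let $\iota_t$ be the indicator that each run has energy at most $N\mathcal G^2$ in steps $0,\dots,t-1$. This sequence is predictable and nonincreasing. If $t\le N$ and $\iota_t=1$, Cauchy–Schwarz places both $x_t$ and $x_t'$ within distance
$$R=2\ell\mathcal G/\lambda$$
of $\tilde x$. For a sequence of vectors, define
$$[a]^2=\frac1N\sum_{t=0}^{N-1}\iota_t\beta^{-2t}\|a_t\|^2,$$
and use the same notation for tables with the norm $\|\cdot\|_n$. Put $Q=[q]$ and $W=(|s|+2\ell Q)/\lambda$.

If $t\le N$ and $\iota_t=1$, the second term of (6) has norm at most
$$\eta\beta^t\sum_{j<t}\beta^{-j}\|q_j\|\le\beta^t\,\frac{2\ell Q}\lambda.\tag{7}$$
In particular, $\|w_t\|\le\beta^tW$ at these times.

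**The difference moves slowly.** Write $H=H_+-H_-$ for the positive and negative parts. Since $\|H_-\|=\lambda$, we have $[H_-w]\le\lambda W$.

Along an eigenvector with eigenvalue $\mu>0$, formula (6) expresses $\mu w_t$ as the convolution of $-q$ with the kernel $\eta\mu(1-\eta\mu)^{j-1}$, $j\ge1$. This kernel has $\ell_1$ norm at most $1$. The weights $\iota_t\beta^{-t}$ are nonincreasing, so Young's inequality in each coordinate gives $[H_+w]\le Q$. Hence
$$[y]\le\lambda W+|s|+2Q\le2\lambda W.\tag{8}$$

**The error is small.** We have $g_t^i=B_t^iw_t$, where $B_t^i=\int_0^1\nabla^2f_i(x_t'+\theta w_t)\,d\theta$. Assumptions 1 and 2 give
$$\|B_t^i\|\le L,\qquad\|B_t^i-B_{t-1}^i\|\le\tfrac12\eta\rho'\big(\|u_{t-1}\|+\|u_{t-1}'\|\big).$$
Thus, for $t\ge1$,
$$\|g_t-g_{t-1}\|_n\le\eta L\|y_{t-1}\|+\tfrac12\eta\rho'\big(\|u_{t-1}\|+\|u_{t-1}'\|\big)\|w_t\|.$$
By the definition of $\iota_t$, we have $\sum_{t=1}^{N-1}\iota_t\|u_{t-1}\|^2\le N\mathcal G^2$, and likewise for $u'$. Together with (8), this yields
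$$[(g_t-g_{t-1})_t]\le(2\eta L\lambda+\eta\rho'\mathcal G)W.$$
We also have $[g-\bar g]\le LW$ and $[\bar g-Hw]\le\rho RW$.

Split $q=(v-v'-\bar g)+(\bar g-Hw)$. Apply (1) to the first part, with weights $\iota_t\beta^{-2t}$ from time $0$ and weight $1$ before it. By (2),
$$\sqrt{\mathbb EQ^2}\le\big(2\eta\Gamma L\lambda+\eta\Gamma\rho'\mathcal G+\alpha L+\rho R\big)\sqrt{\mathbb EW^2}\le\frac{|s|+2\ell\sqrt{\mathbb EQ^2}}{10\ell}.$$
The expectations are finite, so $2\ell\sqrt{\mathbb EQ^2}\le|s|/4$. By Markov's inequality, $2\ell Q<|s|/2$ with probability at least $3/4$.

**One run spends energy.** Suppose that $2\ell Q<|s|/2$ and $\iota_N=1$. Then (5), (6) and (7) give
$$\|w_N\|>\frac{|s|}\lambda\Big(\frac{\beta^N}2-1\Big)\ge\frac{|s|\,2^\ell}{4\lambda}\ge2R.$$
This is impossible, because both endpoints lie within distance $R$ of $\tilde x$.

Averaging over the noise, $\Pr[\iota_N=1]\le\frac15+\frac14<\frac12$. So with probability greater than $1/2$, at least one run has energy greater than $N\mathcal G^2$. The two runs have the same law, so each does so with probability at least $1/4$. ∎

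## D Proofs of Exploiting Negative Curvature: Stabilized Estimators

We prove Lemma 3. Index the super epoch from $0$, and let $H=\nabla^2f(\tilde x)$ have smallest eigenvalue $-\lambda\le-\gamma$. Put $M=\lceil1/(\eta\lambda)\rceil$ and $J=9\ell$. Then $JM\le T_{\max}$ and $\eta M\le2/\lambda$.

Let $z_t=x_t-\tilde x$ and write
$$u_t=Hz_t+\xi+q_t.$$
Here $q_t$ is the estimator error $\hat\zeta_t$ plus a Taylor remainder of norm at most $\rho\|z_t\|^2/2$. Divide time into blocks of length $M$. For $1\le k\le J$, define
$$a_k^2=\frac1M\sum_{t=(k-1)M}^{kM-1}\|u_t\|^2,\qquad A_k=\max\{100r,a_1,\dots,a_k\},\qquad Q_k^2=\frac1M\sum_{t<kM}\|q_t\|^2.$$

Call the super epoch *slow* if $A_J\le\lambda\epsilon/(\ell^5\gamma)$. This threshold exceeds $100r$. So a super epoch that is not slow has energy at least
$$M\Big(\frac{\lambda\epsilon}{\ell^5\gamma}\Big)^2\ge\frac{\epsilon^2}{\ell^{10}\eta\gamma}\ge\frac{T_{\max}\epsilon^2}{18\ell^{11}}.$$
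It suffices to find an event of probability at least $1/5$ on which the super epoch cannot be slow.

### D.1 Proofs of Phase 1

Apply Lemma 2 with $\mathcal G=2^{-\ell}\epsilon=2^{\ell/2}r$ and $N=\ell M$. The four terms of the maximum in (2) are at most
$$\ell^{-3}\lambda,\qquad\ell^{-6}\gamma,\qquad2^{-\ell}(\rho'/\rho)\gamma,\qquad2\ell\,2^{-\ell}\gamma.$$
The condition on $r$ reads $2^{\ell/2}\ge32\ell\sqrt{dN}$, where $N\le2\ell^4\Gamma\kappa$. All conditions hold by the choice of $\ell$. Thus, with probability at least $1/4$,
$$A_\ell>2^{-\ell}\epsilon=2^{\ell/2}r.\tag{9}$$

### D.2 A Relative Error Bound

Let $K_t=\frac1M\sum_{j<t}\|u_j\|^2$, and fix a level $K>0$. If $t<JM$ and $K_t\le K$, then $\|z_t\|^2\le4JK/\lambda^2$. Apply (1) with weights $\chi_t=\mathbf 1\{K_t\le K\}$ to obtain
$$\mathbb E\,\frac1M\sum_{t<JM}\chi_t\|\hat\zeta_t\|^2\le\Big((\eta\Gamma L)^2+\frac{4J^2\alpha^2L^2}{\lambda^2}\Big)K=O(\ell^{-6})K.$$
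Use Markov's inequality and a union bound over the levels $K=2^ir^2$, $0\le i\le4\ell$. With probability at least $0.99$, every one of these levels satisfies
$$\frac1M\sum_{t<JM}\chi_t\|\hat\zeta_t\|^2=O(\ell^{-5})K.\tag{10}$$
Also, $\|\xi\|\le10r$ with probability at least $0.99$. These two events and (9) hold together with probability at least $1/5$. Assume from now on that they hold, and suppose for a contradiction that the super epoch is slow.

Fix $k\le J$. We have $K_{kM}\le JA_k^2\le J\kappa^2\epsilon^2\le2^{4\ell}r^2$. The smallest level $K\ge K_{kM}$ is at most $2JA_k^2$. By (10), the estimator errors contribute $O(\ell^{-2})A_k$ to $Q_k$.

For $t<kM$ we have $\|z_t\|\le\eta MJA_k\le2JA_k/\lambda$. So the Taylor remainders contribute at most $2J^{5/2}\rho A_k^2/\lambda^2$ to $Q_k$. Slowness gives $\rho A_k/\lambda^2\le\ell^{-5}$. Altogether,
$$Q_k=O(\ell^{-2})A_k\qquad(1\le k\le J).\tag{11}$$

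### D.3 Proofs of Phase 2

**Comparison with exact dynamics.** The vector $y_t=Hz_t+\xi$ satisfies $y_{t+1}=(I-\eta H)y_t-\eta Hq_t$. For a starting time $t_0$, put $u_t^0=(I-\eta H)^{t-t_0}y_{t_0}$. Then
$$u_t-u_t^0=q_t-\sum_{j=t_0}^{t-1}\eta H(I-\eta H)^{t-1-j}q_j.$$
In each eigendirection this is a convolution. Over $3M$ steps, its kernel has $\ell_1$ norm at most $2$ for a nonnegative eigenvalue, and at most $(1+\eta\lambda)^{3M}\le e^6$ for a negative one. So on any interval of at most $3M$ steps starting at $t_0$,
$$\sum_t\|u_t-u_t^0\|^2\le e^{12}\sum_t\|q_t\|^2.\tag{12}$$

Taking $t_0=0$ and using (11) gives $a_1\le e^2\|\xi\|+O(\ell^{-2})A_1\le74r+O(\ell^{-2})A_1$. Hence $A_1=100r$.

**Approximate log-convexity.** Let $2\le k<J$ and take $t_0=(k-2)M$. Let $a_{k-1}^0,a_k^0,a_{k+1}^0$ be the block norms of $u^0$. The matrix $P=(I-\eta H)^M$ is symmetric, so $\|Pu\|^2=\langle u,P^2u\rangle$. Cauchy–Schwarz therefore gives $(a_k^0)^2\le a_{k-1}^0a_{k+1}^0$.

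It follows that $a_{k+1}^0\ge2\mu a_k^0-\mu^2a_{k-1}^0$ for every $\mu>0$. By (11) and (12), there is $\delta=O(\ell^{-2})$ such that
$$a_{k+1}\ge2\mu a_k-\mu^2a_{k-1}-\delta A_{k+1}\qquad(1\le\mu\le2).\tag{13}$$

**Growth cannot stop.** By (9), $A_\ell/A_1>2^{\ell/2}/100\ge1.4^\ell$. So some $k_0\in\{2,\dots,\ell\}$ satisfies $A_{k_0}\ge1.4A_{k_0-1}$. In particular, $a_{k_0}=A_{k_0}\ge1.4a_{k_0-1}$.

Suppose that $a_k=A_k\ge\mu a_{k-1}$ with $1.2\le\mu\le1.4$. Then (13) gives
$$a_{k+1}\ge\mu a_k-\delta\max\{a_k,a_{k+1}\}.$$
Since $\mu-\delta>1$, this forces $a_{k+1}>a_k$. Hence
$$a_{k+1}=A_{k+1}\ge\frac\mu{1+\delta}\,a_k.$$

We have $(1+\delta)^J=1+O(1/\ell)\le1.4/1.2$. By induction, the block norms grow by a factor of at least $1.2$ in every block from $k_0$ to $J$. Using (9) and $1.2^4>2$,
$$A_J\ge1.2^{8\ell}A_\ell>2^\ell\epsilon>\kappa\epsilon.$$
This contradicts slowness and proves Lemma 3. ∎

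## E Proof of Theorem 3

By rescaling $x$ and $f$, we may assume $\epsilon=\rho=\gamma=1$. Then $L=\kappa\ge8$, $\rho'\ge10$, $\Delta\ge50$ and $\bar L=L+\rho'$. We start at $x_0=0$. The functions depend only on the first two coordinates, which we call $y$ and $z$.

### E.1 The Instances

For a slope $0<h\le2$, put $D=\Delta/(2h)$ and
$$T_0=\frac{\Delta}{4\eta h^2}.$$
Define $\psi(z)=-hz$ for $z\le D$. Beyond $D$, let $\psi''$ be a single tent of height $\sqrt h$ and slopes $\pm1$, so that $\psi$ is eventually constant. Then $\psi''$ is $1$-Lipschitz and $\inf\psi\ge-\Delta/2-6$.

The *slope instance* has $f_i=\psi(z)$ for all $i$, with $h=2$. No point with $z\le D$ is $\epsilon$-stationary.

The *trap instance* has
$$f_i=8\big(\cos(y/2)-1\big)+\psi(z)+\frac a{k^2}(1-\cos ky)\cos(kz-\varphi_i),\qquad k=\frac{\rho'}{10a},$$
where $0<a\le L/4$. The phases $\varphi_i$ will make the last terms sum to zero.

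The last term has Hessian norm at most $3a$ and third-derivative norm at most $9ak$. So each $f_i$ is $L$-smooth and has a $\rho'$-Lipschitz Hessian. The average has a $1$-Lipschitz Hessian and initial gap at most $22+\Delta/2\le\Delta$. At every point with $|y|\le1$, it has $\partial_y^2f<-1$, so no such point is $\epsilon$-second-order stationary.

We use two choices of parameters.

- **Cyclic trap.** Take $a=2$ and $\varphi_i=2\pi i/n$. Choose $h$ so that $k\eta h=2\pi/n$.
- **SVRG trap**, for $m\ge2$. Take $a=8\sqrt{b/\eta}$ and $\varphi_i=\sigma_i\pi/2$, where half of the signs $\sigma_i$ are $+1$ and half are $-1$. Choose $h$ so that $k\eta h=\vartheta$, where $\vartheta=\pi\lfloor m/2\rfloor/m\in[\pi/3,\pi/2]$.

A choice is *admissible* if $a\le L/4$ and $h\le2$.

### E.2 The Iterates Stay Trapped

**Lemma 4.** *Consider the slope instance, or an admissible trap with its estimator. Let $1\le T\le T_0$, and let $d$ be at least a fixed polynomial in $T$ and $\rho'$. With probability at least $9/10$, none of $x_0,\dots,x_T$ is $\epsilon$-second-order stationary.*

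**Proof.** Put $B=1/(10^4T^5\rho')$ and $\nu=B/(3200T^5)$, and assume $d\ge40T/\nu^2$. By Chebyshev's inequality and a union bound, with probability at least $0.95$ the first two coordinates of every $\eta\xi_t$, $t<T$, are at most $\nu$ in absolute value.

On the slope instance, both estimators are exact while $z\le D$. So $z_t\le\eta hT_0+T\nu\le D/2+1\le D$ for all $t\le T$, which proves that case.

On a trap instance, put $\hat z_t=z_t-\eta ht$. We show by induction that $|y_t|,|\hat z_t|\le B$ for all $t\le T$.

At the reference point $(0,\eta hj)$, component $i$ has gradient $(0,-h)$ and Hessian
$$\operatorname{diag}\big(-2+a\cos(k\eta hj-\varphi_i),\ 0\big).$$
If the induction hypothesis holds up to time $t$, linearizing $\nabla f_i(x_j)$ at this point has error at most $\rho'B^2$ for every $j\le t$. Both estimators combine gradients with weights that sum to $1$ and have total absolute value at most $3$. Therefore
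$$|\hat z_{t+1}-\hat z_t|\le\nu+3\eta\rho'B^2,\qquad|y_{t+1}-\Lambda_ty_t|\le\nu+3\eta\rho'B^2,\tag{14}$$
with the following multipliers $\Lambda_t$.

For the cyclic estimator, $\Lambda_t=1$. Indeed, each stored gradient was read either at time $0$, when $y=0$, or at a time $j\equiv i\pmod n$, when the Hessian above is zero.

For SVRG, $\sin(\vartheta j)=0$ at every snapshot time $j$. So the two snapshot terms cancel to first order, and
$$\Lambda_t=1+2\eta-\eta a\,\bar\sigma_t\sin(\vartheta t).$$
Here $\bar\sigma_t$ is the mean sign in the minibatch. These means are independent, with expectation $0$ and variance $1/b$.

We have $|\Lambda_t-1|\le1/2$, and $\sqrt{1+X}\le1+X/2-X^2/16$ for $|X|\le1/2$. Since $a^2=64b/\eta$,
$$\mathbb E\sqrt{\Lambda_t}\le1+\eta-4\eta\sin^2(\vartheta t)\le\exp\big(\eta-4\eta\sin^2(\vartheta t)\big).$$
Also,
$$\sin^2(\vartheta t)+\sin^2(\vartheta(t+1))\ge1-\cos\vartheta\ge\tfrac12.$$
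So the exponents of any two consecutive steps have nonpositive sum. For every interval of times, it follows that $\mathbb E\sqrt{\prod_t\Lambda_t}\le e^\eta\le2$. By Markov's inequality and a union bound, with probability at least $0.95$ all products over intervals in $[0,T)$ are at most $1600T^4$. For the cyclic estimator this bound is trivial.

On the intersection of the two events, unrolling (14) gives
$$\max\{|y_{t+1}|,|\hat z_{t+1}|\}\le1600T^5(\nu+3\eta\rho'B^2)\le B.$$
This completes the induction. Since $B\le1$, the lemma follows. ∎

### E.3 Choosing the Instance

In each case, we apply Lemma 4 with $T$ equal to the integer part of the smaller of $T_0$ and the claimed budget. If $T=0$, there is nothing to prove. The required dimension is then polynomial in the problem parameters and does not depend on the tuning.

**Part (a).** If $\eta\le40\pi/(n\rho')$, use the slope instance. Since also $\eta\le1/(nL)$, it gives $T_0=\Delta/(16\eta)=\Omega(n\bar L\Delta)$.

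Otherwise $\rho'>L$, and the cyclic trap has $h=40\pi/(n\eta\rho')<1$. It is admissible, and
$$T_0\ge\frac\Delta{4\eta h}=\frac{n\rho'\Delta}{160\pi}=\Omega(n\bar L\Delta).$$

**Part (b).** Every step costs at least $b$ stochastic gradients. If $m=1$, every step also costs at least $n$, and the slope instance gives $nT_0\ge nL\Delta/16$. If $b/\eta\ge L^2/1024$, the slope instance gives $bT_0=\Omega(L^2\Delta)$.

In the remaining case, $m\ge2$ and $\eta>1024b/L^2$. Then $a\le L/4$. Using $\rho'\ge L^3$,
$$h=\frac{10a\vartheta}{\eta\rho'}\le\frac{16a}{\eta\rho'}\le1.$$
So the SVRG trap is admissible, and
$$bT_0\ge\frac{b\Delta\eta\rho'^2}{1024a^2}=\frac{\Delta\eta^2\rho'^2}{65536}\ge L^2\Delta.$$

In every case the cost is $\Omega(\min\{n,L\}L\Delta)$. Undoing the rescaling proves Theorem 3. ∎
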